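# A Short Proof of the Cluster Guarantee for Greedy Exemplar Selection with Sampled Sign Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greedy exemplar selection can be accelerated by scoring all candidates against the sign patterns of a few random columns. Malioutov, Kumar and Yen proved that on clustered data such a step is, with high probability, within $2n\epsilon$ of the exact greedy step. Here $n$ is the number of points and $\epsilon$ is the spread of the similarities between clusters. We give a simpler proof, built on a single inequality for the cost of scoring one column with the sign pattern of another. With the same number of samples it gives the smaller error $n\epsilon$, and an example shows that this constant is the best possible.

## 1 Introduction

Exemplar clustering summarizes a data set by $k$ of its own points, chosen so that every point is similar to one of them. The objective is monotone and submodular, so greedy selection achieves a $1-1/e$ fraction of the optimum [8]. An exact greedy step, however, reads all $n^2$ similarities.

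There are several ways to reduce this cost. Lazy evaluation skips candidates that cannot win [6], and sparsification discards small similarities [4]. Stochastic greedy examines only a random set of candidates [7, 1]. The low-rank greedy method (LRGR) of Malioutov, Kumar and Yen [5] also samples columns, but uses their sign patterns to score every candidate. Its main theorem [5, Theorem 4.1] bounds the error of a step by $2n\epsilon$ under a cluster assumption related to that of [3]. The original proof is the only one we know of.

That proof makes four estimates. Two of them bound the gains in clusters with and without an exemplar. The other two compare the sampled score and the best gain separately with a sum over one cluster, and each loses $n\epsilon$.

We compare the score with the gain directly. They differ only in rows where two sign patterns disagree, and in such a row the current similarity is trapped between two nearby entries. The resulting inequality replaces three of the four estimates and halves the error. The trapping observation is classical: it is how one bounds the excess risk of a plug-in classifier [2, Theorem 2.2]. From [5] we keep the lower bound on the gain in a cluster without an exemplar, and the plan of showing that the best column lies in such a cluster and that the sample meets it.

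Sections 2 and 3 describe the problem and the algorithm. Section 4 contains the proofs, which use no outside results. Section 5 gives two examples showing the limits of the theorem.

## 2 Background: greedy exemplar clustering

Let $\mathcal V=\{1,\dots,n\}$ and let $S$ be a nonnegative $n\times n$ similarity matrix. The goal is to maximize

$$f(\mathcal A)=\sum_{i\in\mathcal V}\max_{a\in\mathcal A}S_{ia}\qquad\text{subject to } |\mathcal A|\le k,$$

where $k\le n$ and an empty maximum is $0$.

Write $\mathcal A^t$ for the set of exemplars after $t$ iterations. At iteration $t$, put $\mathcal A=\mathcal A^{t-1}$, $z_i=\max_{a\in\mathcal A}S_{ia}$ and $R_{ij}=S_{ij}-z_i$. With $[x]_+=\max(x,0)$, the *gain* of column $j$ is

$$g(j)=f(\mathcal A\cup\{j\})-f(\mathcal A)=\sum_i[R_{ij}]_+ .$$

We denote by $j^*$ the exact greedy choice, that is, any fixed maximizer of $g$.

## 3 Greedy exemplar selection with sampled sign patterns

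The *sign pattern* $\mathbf q_\ell$ of column $\ell$ has entries $q_{i\ell}=1$ if $R_{i\ell}>0$ and $q_{i\ell}=0$ otherwise. In particular, an exemplar $\ell\in\mathcal A$ has the zero pattern. The *score* of column $j$ under the pattern of $\ell$ is

$$\sigma(\ell,j)=\sum_i q_{i\ell}R_{ij}.$$

If $S$ is given by a rank-$d$ factorization, one pattern scores all $n$ columns in $O(nd)$ time.

The first iteration of LRGR is exact, since the gains are then the column sums of $S$. Each later iteration draws a sample $\mathcal L$ of $r$ independent uniform columns and adds

$$\hat j\in\arg\max_j\ \max_{\ell\in\mathcal L}\sigma(\ell,j). \tag{1}$$

Directly from the definitions,

$$g(j)-\sigma(\ell,j)=\sum_{i:\ q_{i\ell}\ne q_{ij}}|S_{ij}-z_i| . \tag{2}$$

So no score of a column exceeds its gain. Since $\hat j$ has the highest sampled score,

$$g(\hat j)\ge\sigma(\ell,j)\qquad\text{for all }\ell\in\mathcal L,\ j\in\mathcal V. \tag{3}$$

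The analysis also covers sampling without replacement, or from $\mathcal V\setminus\mathcal A$. Such a sample can be obtained from $\mathcal L$ by redrawing repeated columns or exemplars. This loses no nonzero pattern, so (3) remains true for the original $\mathcal L$.

## 4 Theoretical analysis

We first record the guarantee for arbitrary $S$, and then prove the main theorem. The two parts are independent.

### 4.1 Guarantee without structural assumptions

Taking $j=\ell$ in (3) shows that LRGR gains at least as much as any sampled column. It therefore inherits the stochastic greedy bound [7, 1], as observed in [5]. We include a version of the standard argument for completeness. Let $\mathcal A^*$ be an optimal set, which by monotonicity we take to have exactly $k$ elements.

**Proposition 4.1.** $\mathbf E[f(\mathcal A^k)]\ge(1-1/e-e^{-kr/n})f(\mathcal A^*)$.

*Proof.* Some draw falls in $\mathcal A^*$ with probability at least $p=1-e^{-kr/n}$, and the first such draw is uniform on $\mathcal A^*$. Hence, given $\mathcal A$,

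$$\mathbf E[g(\hat j)]\ge\frac pk\sum_{a\in\mathcal A^*}g(a)\ge\frac pk\big(f(\mathcal A^*)-f(\mathcal A)\big).$$

The second step uses $\sum_{a\in\mathcal A^*}[R_{ia}]_+\ge\max_{a\in\mathcal A^*}R_{ia}$ in each row. The exact first iteration satisfies the same bound. After $k$ iterations the expected gap to the optimum is thus at most $(1-p/k)^kf(\mathcal A^*)$, and $(1-p/k)^k\le e^{-p}\le 1/e+(1-p)$. □

### 4.2 Guarantee for clustered data

Suppose that $\mathcal V$ is partitioned into $K$ clusters with sizes between $m>0$ and $M$, and let $\mathcal C(j)$ be the cluster containing $j$. The assumptions of [5] are:

(a) Within a cluster, $S_{ij}\in[\kappa,1]$, where $\kappa>\frac{4}{4+m/M}$.

(b) Between clusters, $S_{ij}\in[c-\epsilon/2,\,c+\epsilon/2]$, where $c<(\kappa-\epsilon)/2$ and $\epsilon<\frac{m}{4n}\kappa$.

The normalization $S_{ij}\le1$ in (a) is implicit in [5], where it is used in the first display of the proof. Section 5.2 shows that the statement is false without it.

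The conditions on the constants rearrange to $c+\epsilon/2<\kappa/2$, $M(1-\kappa)<m\kappa/4$ and $n\epsilon<m\kappa/4$. Thus similarities between clusters are below $\kappa/2$, and

$$n\epsilon+M(1-\kappa)<m\kappa/2. \tag{4}$$

**Theorem 4.2.** *Assume (a) and (b). Fix $\delta\in(0,1)$, an iteration $t\le K$, and any outcome of the earlier iterations. If*

$$r\ge\frac{n}{|\mathcal C(j^*)|}\ln\frac1\delta, \tag{5}$$

*then with probability at least $1-\delta$,*

$$\sum_{i=1}^n[R_{i\hat j}]_+\ \ge\ \sum_{i=1}^n[R_{ij^*}]_+-n\epsilon. \tag{6}$$

*Proof.* The first iteration is exact, so let $t\ge2$. Put $\mathcal C=\mathcal C(j^*)$ and apply (2) to $j^*$ and any $\ell\in\mathcal C$. Row $i$ contributes only if $z_i$ lies between $S_{i\ell}$ and $S_{ij^*}$, and then it contributes at most the distance between them. These two entries lie in an interval of length $\epsilon$ if $i\notin\mathcal C$, and in $[\kappa,1]$ if $i\in\mathcal C$. Therefore

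$$g(j^*)-\sigma(\ell,j^*)\ \le\ n\epsilon+(1-\kappa)\,\big|\{i\in\mathcal C: z_i\ge\kappa\}\big|\qquad\text{for all }\ell\in\mathcal C. \tag{7}$$

Since $|\mathcal A|<K$, some cluster has no exemplar. On any such cluster $z_i<\kappa/2$, so each of its points has gain at least $m\kappa/2$. Hence $g(j^*)\ge m\kappa/2$, and (4) and (7) give $\sigma(\ell,j^*)>0$ for all $\ell\in\mathcal C$. Exemplars have the zero pattern, so $\mathcal C$ is itself a cluster with no exemplar, and the last term of (7) vanishes.

The sample misses $\mathcal C$ with probability $(1-|\mathcal C|/n)^r\le e^{-r|\mathcal C|/n}\le\delta$. Otherwise it contains some $\ell\in\mathcal C$, and (3) and (7) give $g(\hat j)\ge\sigma(\ell,j^*)\ge g(j^*)-n\epsilon$. □

Theorem 4.1 of [5] is this statement with $2n\epsilon$ in place of $n\epsilon$. As there, the probability refers to one iteration. By a union bound, $r\ge(n/m)\ln(K/\delta)$ gives (6) for all $t\le K$ simultaneously with probability at least $1-\delta$.

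The proof does not need a common level $c$. Besides (4) and $S_{ij}\in[\kappa,1]$ within clusters, it needs only that

$$S_{ij}<\kappa/2\quad\text{and}\quad|S_{ij}-S_{i\ell}|\le\epsilon$$

whenever $j$ and $\ell$ share a cluster that does not contain $i$. The theorem therefore also holds when some pairs of clusters are much more similar than others.

## 5 Synthetic examples

Both examples use a symmetric matrix with $K$ clusters $\mathcal C_1,\dots,\mathcal C_K$ of equal size $m\ge2$. We consider iteration $t=2$ with $\delta=1/e$ and $r=K$, so that (5) holds.

### 5.1 The constant is the best possible

Let $K\ge3$, $\kappa=0.9$, $\epsilon=1/(10K)$ and $c=\epsilon/2$, and fix $b\in\mathcal C_2$. Set $S_{ij}=1$ within $\mathcal C_1$ and $S_{ij}=\kappa$ within the other clusters. Between clusters, set $S_{ij}=\epsilon$ if $b\in\{i,j\}$ and $S_{ij}=0$ otherwise. Then (a) and (b) hold.

The largest column sum is $m+\epsilon$, attained exactly on $\mathcal C_1$. After the first iteration, $z$ equals $1$ on $\mathcal C_1$, $\epsilon$ at $b$, and $0$ elsewhere. Hence

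$$g(b)=\kappa m+(n-2m-1)\epsilon.$$

All other gains are at most $\kappa m$, so $j^*=b$.

The pattern of a column $\ell\ne b$ is zero if $\ell\in\mathcal C_1$, and is the indicator of $\mathcal C(\ell)$ otherwise. Suppose the sample misses $b$ and meets $\mathcal C_3\cup\dots\cup\mathcal C_K$. Then $b$ scores at most $\kappa m-\epsilon$, while another column scores $\kappa m$. So $\hat j\neq b$, and the loss is at least $(1-2/K-1/n)\,n\epsilon$.

As $m\to\infty$, the probability of this event tends to $1-(2/K)^K>\delta$. Taking $K$ large shows that $n\epsilon$ in (6) cannot be replaced by $\alpha n\epsilon$ for any constant $\alpha<1$.

### 5.2 The normalization is needed

Let $K=2$, $\kappa=1$ and $c=\epsilon=0$. Set $S_{ij}=1$ within clusters and $S_{ij}=0$ between them, except that $S_{aa}=3m$ and $S_{bb}=2m$ for two points $a,b\in\mathcal C_1$. Every assumption holds apart from $S_{ij}\le1$.

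The first exemplar is $a$, after which $j^*=b$ has gain $2m-1$. If the sample misses $b$ and meets $\mathcal C_2$, its only nonzero pattern is the indicator of $\mathcal C_2$. Rule (1) then selects a point of $\mathcal C_2$, with gain $m$, and loses $m-1>2n\epsilon$. As $m\to\infty$, the probability of this event tends to $3/4>\delta$.

## 6 Concluding Remarks

A borrowed sign pattern loses gain only in rows where the current similarity separates the two columns. On clustered data this observation gives inequality (7), which both locates the best column in a cluster without an exemplar and bounds the error of the sampled step. The result is the theorem of [5] with the optimal constant. Identity (2) holds for every similarity matrix, so it may also be useful for other data models in which sampled patterns match the best one only approximately.
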